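# Non-Convex Optimisation and Learning with Randomly Compressed Gradients: Optimal Rates in the Gaussian Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in high dimension, how many linear measurements of gradients are needed to find an approximately stationary point of a non-convex risk over a convex set of Gaussian width $\omega$. With the other parameters fixed, the worst-case answer is $\Theta(\omega^2\delta^{-1}\epsilon^{-3})$ for Lipschitz losses, $\Theta(\omega^2\epsilon^{-4})$ for smooth risks and $\Theta(\omega^2\epsilon^{-3})$ for smooth losses. Gaussian sketches attain these bounds on every convex set, with no logarithmic factors and no dependence on the ambient dimension. The lower bounds hold for randomised algorithms that choose their measurements adaptively, read them exactly, and also see function values. Two of them hold without any sampling noise. Thus compression is free for stochastic gradients once the sketch dimension is of order $\omega^2$, but it removes the advantage of full-batch gradients. We also obtain dimension-free rates for locally private and derivative-free non-smooth non-convex learning.

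**Keywords:** Non-convex optimisation, random projection, Gaussian width, oracle complexity, differential privacy.

## 1 Introduction

Many learning systems see a gradient only through a few linear measurements. Linear sketches can be summed across machines, forward-mode differentiation returns one directional derivative at a time, and derivative-free methods approximate such derivatives by differences. Standard analyses charge a factor $d/m$ in the number of iterations when $m$ measurements are taken in dimension $d$.

For convex problems, [Kasiviswanathan, 2021] proposed CompSGD, whose sketch dimension is governed by the Gaussian width $\omega$ of the constraint set instead of $d$. The saving can be exponential, since $\omega^2\asymp\log d$ for the $\ell_1$-ball. [Huang et al., 2023] studied the generalisation of this method and of its full-batch and private variants, with sketches of dimension $O(\omega^2t^2)$ at iteration $t$. They closed by asking whether similar guarantees are possible without convexity.

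Convex analyses compare all iterates with one fixed minimiser, and this is no longer available. There is also a difficulty on the other side. The usual non-convex hard instances store a long sequence of hidden vectors in a Euclidean ball, and a set of small Gaussian width has no room for them. This paper overcomes both obstacles.

**Contributions.**

1. For Lipschitz losses that are neither smooth nor convex, sketches of fixed dimension $\omega^2/D^2$ retain the optimal uncompressed rate on every convex set of diameter $D$ (Theorem 2). The guarantee concerns the population risk. We obtain corresponding results under smoothness (Theorems 1 and 2).
2. We prove that the number of measurements is optimal up to a constant factor in all three settings, against arbitrary adaptive measurements (Theorem 5). This is our main technical result.
3. For smooth objectives with exact gradients, keeping the $\epsilon^{-2}$ iteration count of the Frank–Wolfe method requires an average sketch dimension of order $\omega^2/\epsilon$, and this suffices (Theorems 3 and 5).
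4. The non-smooth rate is attained with one locally private bit per sample and, up to a logarithm, with two function values per sample (Theorem 4).

**Outline.** Section 2 sets up the problem. Section 3 gives the stochastic algorithms, Section 4 their variants, and Section 5 the lower bounds. Proofs are in Section 6, and Section 7 concludes.

**Table 1.** Number of scalars needed, with all parameters other than $d,\omega,\delta,\epsilon$ set to one. An uncompressed gradient counts as $d$ scalars.

| Setting | Uncompressed methods | Upper bound | Lower bound (Thm. 5) |
|---|---|---|---|
| Lipschitz losses | $\widetilde O(d\delta^{-1}\epsilon^{-3})$ | $\omega^2\delta^{-1}\epsilon^{-3}$ (Thm. 2) | same, even without noise |
| Smooth risk | $O(d\epsilon^{-4})$ | $\omega^2\epsilon^{-4}$ (Thm. 2) | same |
| Smooth losses | $O(d\epsilon^{-3})$ | $\omega^2\epsilon^{-3}$ (Thm. 1) | same |
| Smooth, exact gradients | $O(d\epsilon^{-2})$ | $\omega^2\epsilon^{-3}$ (Thm. 3) | same |

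### 1.1 Related work

The uncompressed smooth rates in Table 1 are due to [Reddi et al., 2016], [Yurtsever et al., 2019] and [Lacoste-Julien, 2016]. For non-smooth problems, [Cutkosky et al., 2023] obtained the rate $\delta^{-1}\epsilon^{-3}$ by a reduction to online linear optimisation, and [Kornowski and Shamir, 2024] obtained $d\delta^{-1}\epsilon^{-3}$ with function values. The closest work is [Buzaglo and Kornowski, 2026], which extends the reduction to convex constraints. It uses $\widetilde O(\delta^{-1}\epsilon^{-3})$ stochastic gradients, shown there to be optimal, or $\widetilde O(d\delta^{-1}\epsilon^{-3})$ function values. We use the same type of reduction and replace $d$ by $\omega^2/D^2\le d$.

Gaussian width appears in private optimisation in [Talwar et al., 2014] and, for smooth non-convex losses, in [Wang and Xu, 2019]. The mirror descent bound of the former also depends on a strongly convex potential. We avoid this by combining random playout [Rakhlin et al., 2012] and Gaussian smoothing [Abernethy et al., 2014] with a variance that is read off the sketch itself.

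Our lower bound uses the chain functions of [Carmon et al., 2020, Arjevani et al., 2023] and the idea of a path that runs against a background flow [Hirsch et al., 1989, Vavasis, 1993]. Hiding a signal in dense noise is familiar from adaptive sensing [Arias-Castro et al., 2013]. The new steps are to fit a long chain into a set of logarithmic squared width, and to make each link expensive when only the measurements are restricted.

## 2 Preliminaries

Let $\mathcal C\subset\mathbb R^d$ be compact and convex, with diameter $D$ and $0\in\mathcal C$. Its support function and Gaussian width are
$$h(\mathbf y)=\max_{\mathbf u\in\mathcal C}\langle \mathbf y,\mathbf u\rangle,\qquad \omega=\mathbb E\,h(Z),\quad Z\sim N(0,I_d).$$
Since $\mathcal C$ contains a segment of length $D$, we have $D\le\sqrt{2\pi}\,\omega$.

The risk is $F(\mathbf w)=\mathbb E_z f(\mathbf w,z)$. Each loss is continuously differentiable near $\mathcal C$, with $\|\nabla f\|\le L$ on $\mathcal C$. We assume $\max_{\mathcal C}F-\min_{\mathcal C}F\le\Delta$. A function is *$\mu$-smooth* if its gradient is $\mu$-Lipschitz on $\mathcal C$, and "non-smooth" means that no such bound is assumed. A problem is *noiseless* if $f(\cdot,z)=F$ for all $z$. Throughout, $\epsilon\le\Delta\le LD$, $\delta\le D$ and $\mu\ge L/D$.

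**Notation conventions.** Norms are Euclidean unless indicated, $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$, and $s_+=\max(s,0)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. A *sketch matrix* $\Phi\in\mathbb R^{m\times d}$ has i.i.d. $N(0,1/m)$ entries. We write
$$W_m=D+\omega/\sqrt m .$$
All algorithms start at $0$ and draw fresh samples and sketch matrices at each step.

### 2.1 Stationarity

Let $\partial_\delta F(\mathbf w)=\operatorname{conv}\{\nabla F(\mathbf w'):\mathbf w'\in\mathcal C,\ \|\mathbf w'-\mathbf w\|\le\delta\}$ and
$$\mathrm{Gap}_\delta(\mathbf w)=\min_{\mathbf g\in\partial_\delta F(\mathbf w)}\ \max_{\mathbf u\in\mathcal C}\ \langle \mathbf g,\mathbf w-\mathbf u\rangle\ \ge 0 .$$
For $\delta=0$ this is the Frank–Wolfe gap, which bounds the excess risk when $F$ is convex. For $\delta>0$ it is the Goldstein relaxation used for non-smooth problems. If $F$ is $\mu$-smooth, then
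$$\mathrm{Gap}_\delta\le \mathrm{Gap}_0\le \mathrm{Gap}_\delta+\mu\delta D. \tag{1}$$

### 2.2 The measurement model

Let $z_1,z_2,\dots$ be i.i.d. samples. A *query* consists of an index $i$, a point $\mathbf w\in\mathcal C$ and a vector $\boldsymbol\phi\in\mathbb R^d$. It returns the exact numbers
$$f(\mathbf w,z_i)\quad\text{and}\quad\langle\boldsymbol\phi,\nabla f(\mathbf w,z_i)\rangle .$$
Queries may be adaptive and randomised, and samples may be revisited. The algorithm knows $\mathcal C$ and the parameters, and learns about the problem only through queries. A sketch of dimension $m$ costs $m$ queries.

## 3 Compressed SGD without Convexity

### 3.1 Stationarity bound under smoothness

For smooth losses it is enough to sketch the variance-reduced Frank–Wolfe method of [Yurtsever et al., 2019].

> **Algorithm 1.** Set $\gamma=L/(\mu DK)$. Run $R$ epochs, each starting from the current point $\mathbf w_0$.
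> 1. Set $\mathbf G_0=\frac1K\sum_{i=1}^K\Phi_i^\top\Phi_i\nabla f(\mathbf w_0,z_i)$.
> 2. For $t=1,\dots,K$:
>    - pick $\mathbf u_t\in\arg\min_{\mathbf u\in\mathcal C}\langle \mathbf G_{t-1},\mathbf u\rangle$ and set $\mathbf w_t=\mathbf w_{t-1}+\gamma(\mathbf u_t-\mathbf w_{t-1})$;
>    - with fresh $\Phi,z$, set $\mathbf G_t=\mathbf G_{t-1}+\Phi^\top\Phi\big(\nabla f(\mathbf w_t,z)-\nabla f(\mathbf w_{t-1},z)\big)$.
>
> Output $\hat{\mathbf w}$, uniform among the points $\mathbf w_0,\dots,\mathbf w_{K-1}$ of all epochs.

**Theorem 1 (Smooth losses).** *If every loss is $\mu$-smooth, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Gap}_0(\hat{\mathbf w})\le\frac{\mu D\Delta}{LR}+\frac{19LW_m}{\sqrt K}.$$
*Hence $O(W_m^2\,\mu LD\Delta/\epsilon^3)$ sketches of dimension $m$ give expected gap at most $\epsilon$.*

### 3.2 Stationarity bound without smoothness

Without smoothness, the gradient can change completely within one step, so the direction must be learned online. Online gradient descent would pay for the squared norm of a decompressed sketch, which is about $L^2d/m$. Algorithm 2 instead simulates all the compression noise still to come in the epoch, and withdraws simulated noise as real noise arrives.

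> **Algorithm 2.** Set $\theta=\delta/D$ and $\eta=D/(L\sqrt K)$. Run $R$ epochs, each starting from the current point $\mathbf w_0$, with $\mathbf y_0=0$ and $v_0=2KL^2/m$. For $t=1,\dots,K$:
> 1. let $\mathbf u_t$ be the average of $K$ independent copies of $\Pi_{\mathcal C}\big(\eta(\mathbf y_{t-1}+\sqrt{(v_{t-1})_+}\,Z)\big)$;
> 2. set $\mathbf w_t=\mathbf w_{t-1}+\frac\theta K(\mathbf u_t-\mathbf w_0)$ and draw $\mathbf x_t$ uniformly from the segment $[\mathbf w_{t-1},\mathbf w_t]$;
> 3. receive $\mathbf b_t=\Phi_t\nabla f(\mathbf x_t,z_t)$;
> 4. set $\mathbf y_t=\mathbf y_{t-1}-\Phi_t^\top \mathbf b_t$ and $v_t=v_{t-1}-\|\mathbf b_t\|^2/m$.
>
> Output the starting point $\hat{\mathbf w}$ of a uniformly random epoch.

**Theorem 2 (Lipschitz losses).** *For every $\mathcal C$ and every $m\ge1$, Algorithm 2 satisfies*
$$\mathbb E\,\mathrm{Gap}_\delta(\hat{\mathbf w})\le\frac{D\Delta}{\delta R}+\frac{13LW_m}{\sqrt K}.$$

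1. *Hence $O\big(W_m^2L^2D\Delta/(\delta\epsilon^3)\big)$ samples, each sketched once, give $\mathbb E\,\mathrm{Gap}_\delta\le\epsilon$.*
2. *If $F$ is $\mu$-smooth, $O(W_m^2\,\mu L^2D^2\Delta/\epsilon^4)$ samples give $\mathbb E\,\mathrm{Gap}_0\le\epsilon$.*

*Remark 1.* For $m\ge\omega^2/D^2$ we have $W_m\le2D$, so compression costs only a constant factor in samples. For $m=O(\omega^2/D^2)$ we have $mW_m^2=O(\omega^2)$, which gives Table 1. Losses that are Lipschitz near $\mathcal C$ but not differentiable can first be averaged over an arbitrarily small ball. The bound on $\mathrm{Gap}_\delta$ does not depend on its radius.

## 4 Variants

### 4.1 Full-batch gradients

**Theorem 3 (Exact gradients).** *For a noiseless $\mu$-smooth problem, Algorithm 1 with suitable $K,R$ reaches $\mathbb E\,\mathrm{Gap}_0\le\epsilon$ with*
$$O\left(\frac{\mu D^2\Delta}{\epsilon^2}\Big(1+\frac{L\omega^2}{mD\epsilon}\Big)\right)$$
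*sketches of dimension $m$.*

### 4.2 Private and derivative-free updates

The one-bit variant of Algorithm 2 has a parameter $\sigma$. Step 1 averages $K$ copies of
$$\arg\max_{\mathbf u\in\mathcal C}\langle \mathbf y_{t-1}+\sigma\sqrt{K-t+1}\,Z,\mathbf u\rangle .$$
In steps 3 and 4, the learner publishes $\boldsymbol\phi_t\sim N(0,I_d)$, receives a sign $s_t$ with mean $\varphi_t(\boldsymbol\phi_t)$, and sets $\mathbf y_t=\mathbf y_{t-1}-\sigma s_t\boldsymbol\phi_t$. Here $\varphi_t:\mathbb R^d\to[-1,1]$ is an odd function determined by $\mathbf x_t$ and $z_t$, specified in Section 6.3.

**Theorem 4 (One bit per sample).** *The one-bit variant reaches $\mathbb E\,\mathrm{Gap}_\delta\le\epsilon$ in each of the following ways.*

1. *It is $\epsilon_0$-locally differentially private, for a given $\epsilon_0\le1$, and uses $O\big(\omega^2L^2D\Delta/(\epsilon_0^2\delta\epsilon^3)\big)$ samples.*
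2. *If $\mathcal C$ has non-empty interior, it uses $O\big(\omega^2L^2D\Delta\log(2+L\omega/\epsilon)/(\delta\epsilon^3)\big)$ samples and accesses each through two function values only.*

## 5 Lower Bounds for Adaptive Compression

**Theorem 5 (Lower bounds).** *There is a universal $c>0$ with the following property. Let $\epsilon\le c\Delta$ and $\omega^2\ge c^{-1}D^2\log(LD/\epsilon)$. In each case below there is a polytope of diameter $D$, Gaussian width at most $\omega$, and dimension polynomial in $LD/\epsilon$ and $\omega/D$, on which every randomised algorithm needs the stated number of queries.*

1. *Let $\epsilon^2/(L^2D)\le\delta\le cD$. Guaranteeing $\mathbb E\,\mathrm{Gap}_\delta\le\epsilon$ on noiseless problems takes $\Omega\big(\omega^2L^2D\Delta/(\delta\epsilon^3)\big)$ queries.*
2. *Let $L/D\le\mu\le L^2/\epsilon$. Guaranteeing $\mathbb E\,\mathrm{Gap}_0\le\epsilon$ for $\mu$-smooth risks takes $\Omega(\omega^2\mu L^2D^2\Delta/\epsilon^4)$ queries.*
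3. *For the same $\mu$, guaranteeing $\mathbb E\,\mathrm{Gap}_0\le\epsilon$ on noiseless $\mu$-smooth problems takes $\Omega(\omega^2\mu LD\Delta/\epsilon^3)$ queries.*

*Remark 2.* These bounds match Theorems 1–3. Dividing by the number of iterations shows that an average sketch dimension of order $\omega^2/D^2$ is necessary to retain the uncompressed stochastic rates. By part 3, order $L\omega^2/(D\epsilon)$ is necessary to retain the full-batch rate. Part 1 also matches the derivative-free bound up to its logarithm.

*Remark 3.* Theorem 5 is a worst-case statement over sets of a given width, and it concerns linear measurements. It does not assert optimality for each individual set, or against nonlinear quantisers.

## 6 Proofs

### 6.1 A potential that absorbs compression noise

Consider rounds $t=1,\dots,K$ with random vectors $\|\mathbf g_t\|\le L$ and fresh sketch matrices $\Phi_t$. Let $\hat{\mathbf g}_t=\Phi_t^\top\Phi_t\mathbf g_t$ and $\bar{\mathbf g}_t=\mathbb E[\mathbf g_t\mid\mathcal F_t]$, where $\mathcal F_t$ contains all earlier rounds and the current query point. With $\mathbf b_t=\Phi_t\mathbf g_t$, define $\mathbf y_t,v_t$ as in Algorithm 2, and let $\bar{\mathbf u}_t$ be the mean over $Z$ of the projection in step 1.

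**Lemma 1.**

*(a) $\mathbb E\big[\sum_t\langle\bar{\mathbf g}_t,\bar{\mathbf u}_t\rangle+h(\mathbf y_K)\big]\le6LW_m\sqrt K$.*

*(b) For either sign, $\mathbb E\,h\big(\pm\sum_t(\hat{\mathbf g}_t-\bar{\mathbf g}_t)\big)\le6LW_m\sqrt K$. If $\mathbf g_t=\bar{\mathbf g}_t$ for all $t$, it is also at most $10L\omega\sqrt{K/m}$.*

*Proof.* Let
$$U(\mathbf y)=\max_{\mathbf u\in\mathcal C}\Big\{\langle \mathbf y,\mathbf u\rangle-\frac{\|\mathbf u\|^2}{2\eta}\Big\},\qquad P(\mathbf y,v)=\mathbb E\,U(\mathbf y+\sqrt{v_+}Z).$$
Both functions are convex and $\eta$-smooth in $\mathbf y$. Since $\nabla U(\mathbf y)=\Pi_{\mathcal C}(\eta \mathbf y)$, we have $\bar{\mathbf u}_t=\nabla_{\mathbf y}P(\mathbf y_{t-1},v_{t-1})$. Moreover,
$$P(\mathbf y,v)\ge h(\mathbf y)-\frac{D^2}{2\eta},\qquad P(0,v_0)\le\omega\sqrt{v_0},\qquad U(\mathbf y+\mathbf y')\le U(\mathbf y)+h(\mathbf y').$$

Write $\|\mathbf b_t\|^2=X_t\|\mathbf g_t\|^2$, where the $X_t$ are i.i.d. $\chi^2_m/m$ variables, each independent of $\mathbf g_t$ and the past. Put $\tau_t=\|\mathbf b_t\|^2/m$. Given $\mathbf g_t$ and $\mathbf b_t$, rotation invariance shows that $\hat{\mathbf g}_t$ has the law of $X_t\mathbf g_t+\sqrt{\tau_t}Z^\perp$, where $Z^\perp$ is standard Gaussian on $\mathbf g_t^\perp$.

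By Jensen's inequality, replacing $Z^\perp$ by $Z$ can only increase the expectation of a convex function. Also $0\le(v_t)_++\tau_t-(v_{t-1})_+\le\tau_t\mathbf 1\{v_t<0\}$. Hence, for any $\mathcal F_t$-measurable $\mathbf y$,
$$\mathbb E\big[P(\mathbf y\pm\hat{\mathbf g}_t,v_t)\mid\mathcal F_t,\mathbf g_t,\mathbf b_t\big]\le P(\mathbf y\pm X_t\mathbf g_t,v_{t-1})+\omega\sqrt{\tau_t}\,\mathbf 1\{v_t<0\}. \tag{2}$$

If some $v_t<0$, then $X=\sum_tX_t>2K$. In that case $\sum_t\sqrt{X_t}\le\sqrt{KX}\le X\le2(X-K)^2/K$. As $\operatorname{Var}X\le2K$, the last terms of (2) have total expectation at most $4\omega L/\sqrt m$.

For (a), apply (2) with $\mathbf y=\mathbf y_{t-1}$, use smoothness and $\mathbb EX_t^2\le3$, and sum over $t$. The left side of (a) is at most
$$(\sqrt2+4)\,\omega L\sqrt{K/m}+\frac{D^2}{2\eta}+\frac32\eta KL^2\le6LW_m\sqrt K .$$

For (b), evaluate $P$ along the partial sums of $\pm(\hat{\mathbf g}_t-\bar{\mathbf g}_t)$. After (2), the increment is $\pm(X_t\mathbf g_t-\bar{\mathbf g}_t)$. It has conditional mean zero and second moment at most $3L^2$, so the same bound follows. If $\mathbf g_t=\bar{\mathbf g}_t$, its second moment is at most $2L^2/m$. Optimising $\eta$ then replaces the last two terms by $DL\sqrt{2K/m}\le4\omega L\sqrt{K/m}$. □

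### 6.2 Proofs of Theorems 1–3

*Proof of Theorems 1 and 3.* Each gradient difference has norm at most $\mu\gamma D=L/K$. So $\mathbf e_t=\mathbf G_t-\nabla F(\mathbf w_t)$ is a sum of at most $2K$ terms of the form in Lemma 1(b), with $L/K$ in place of $L$. Thus $\mathbb E[h(\mathbf e_t)+h(-\mathbf e_t)]$ is at most $18LW_m/\sqrt K$. For noiseless problems it is at most $30L\omega/\sqrt{mK}$.

Smoothness and the choice of $\mathbf u_t$ give
$$F(\mathbf w_t)-F(\mathbf w_{t-1})\le\gamma\Big(-\mathrm{Gap}_0(\mathbf w_{t-1})+h(\mathbf e_{t-1})+h(-\mathbf e_{t-1})+\frac{LD}{2K}\Big).$$
Summing over all $KR$ steps proves Theorem 1. For Theorem 3, take $R=\lceil2\mu D\Delta/(L\epsilon)\rceil$ and $K=\lceil2LD/\epsilon+(120L\omega/\epsilon)^2/m\rceil$. □

*Proof of Theorem 2.* Within an epoch, $\mathbf w_t=(1-t\theta/K)\mathbf w_0+\frac\theta K\sum_{i\le t}\mathbf u_i$ lies in $\mathcal C$ and within distance $\delta$ of $\mathbf w_0$. Hence $\frac1K\sum_t\nabla F(\mathbf x_t)\in\partial_\delta F(\mathbf w_0)$.

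Let $\mathrm{Reg}=\max_{\mathbf u\in\mathcal C}\sum_t\langle\nabla F(\mathbf x_t),\mathbf u_t-\mathbf u\rangle$. By the fundamental theorem of calculus,
$$\mathbb E[F(\mathbf w_K)-F(\mathbf w_0)]=\frac\theta K\,\mathbb E\sum_t\langle\nabla F(\mathbf x_t),\mathbf u_t-\mathbf w_0\rangle\le\theta\,\mathbb E\Big[\frac{\mathrm{Reg}}K-\mathrm{Gap}_\delta(\mathbf w_0)\Big]. \tag{3}$$
With $\bar{\mathbf g}_t=\nabla F(\mathbf x_t)$, subadditivity of $h$ gives
$$\mathrm{Reg}\le\sum_t\langle\bar{\mathbf g}_t,\mathbf u_t-\bar{\mathbf u}_t\rangle+\Big[\sum_t\langle\bar{\mathbf g}_t,\bar{\mathbf u}_t\rangle+h(\mathbf y_K)\Big]+h\Big(\sum_t(\hat{\mathbf g}_t-\bar{\mathbf g}_t)\Big). \tag{4}$$
Since $\mathbb E\|\mathbf u_t-\bar{\mathbf u}_t\|\le D/\sqrt K$, Lemma 1 yields $\mathbb E\,\mathrm{Reg}\le13LW_m\sqrt K$. Summing (3) over the epochs proves the bound and part 1. Part 2 follows from (1) with $\delta=\epsilon/(2\mu D)$. □

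### 6.3 Proof of Theorem 4

Now let $\hat{\mathbf g}_t=\sigma s_t\boldsymbol\phi_t$ and $\bar{\mathbf g}_t=\mathbb E[\hat{\mathbf g}_t\mid\mathcal F_t]$. Put $P_n(\mathbf y)=\mathbb E\,h(\mathbf y+\sigma\sqrt nZ)$ and $n=K-t+1$, so that $\bar{\mathbf u}_t=\nabla P_n(\mathbf y_{t-1})$. Because $\varphi_t$ is odd, $s_t\boldsymbol\phi_t$ has conditional density $1+\bar\varphi_t$ with respect to the standard Gaussian measure, where $\bar\varphi_t=\mathbb E[\varphi_t\mid\mathcal F_t]$.

Expand $\boldsymbol\phi\mapsto P_{n-1}(\mathbf y\pm\sigma\boldsymbol\phi)$ in Hermite polynomials. Its component of degree $j$ is $n^{-j/2}$ times that of $\boldsymbol\phi\mapsto h(\mathbf y\pm\sigma\sqrt n\,\boldsymbol\phi)$. The latter function has variance at most $\sigma^2nD^2$, by the Gaussian Poincaré inequality. So the components of degree at least two have total $L^2$ norm at most $\sigma D/\sqrt n$, and
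$$\mathbb E[P_{n-1}(\mathbf y\pm\hat{\mathbf g}_t)\mid\mathcal F_t]\le P_n(\mathbf y)\pm\langle\nabla P_n(\mathbf y),\bar{\mathbf g}_t\rangle+\frac{\sigma D}{\sqrt n}\le P_n(\mathbf y\pm\bar{\mathbf g}_t)+\frac{\sigma D}{\sqrt n}.$$
Summing the first inequality bounds the expectation of the bracket in (4) by $\sigma(\omega+2D)\sqrt K$. Summing the second gives the same bound for the last term of (4). Since $\|\bar{\mathbf g}_t\|\le\sigma$,
$$\mathbb E\max_{\mathbf u\in\mathcal C}\sum_t\langle\bar{\mathbf g}_t,\mathbf u_t-\mathbf u\rangle\le15\,\sigma\omega\sqrt K. \tag{5}$$

For part 1 we use a form of the half-space randomiser of [Duchi et al., 2013]. With $\mathbf g=\nabla f(\mathbf x_t,z_t)$, take
$$\varphi_t(\boldsymbol\phi)=\tanh(\epsilon_0/2)\,\frac{\|\mathbf g\|}L\operatorname{sign}\langle\boldsymbol\phi,\mathbf g\rangle,\qquad\sigma=L\sqrt{\pi/2}\,\coth(\epsilon_0/2).$$
Changing $z_t$ changes the probability of either sign by a factor of at most $e^{\epsilon_0}$. Also $\bar{\mathbf g}_t=\nabla F(\mathbf x_t)$, so (3) and (5) give the claim.

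For part 2, extend the losses by $f(\Pi_{\mathcal C}\,\cdot,z)$ and let $F_\nu=\mathbb EF(\cdot+\nu Z)$. The function
$$\boldsymbol\phi\mapsto\frac{f(\mathbf x_t+\nu\boldsymbol\phi,z_t)-f(\mathbf x_t-\nu\boldsymbol\phi,z_t)}{2\nu}$$
is odd and $L$-Lipschitz, and its product with $\boldsymbol\phi$ has mean $\nabla F_\nu(\mathbf x_t)$. Let $\sigma\varphi_t$ be this function clipped to $[-\sigma,\sigma]$, with $\sigma=L\sqrt{2\log(4K)}$. By Gaussian concentration, the clipping error has mean square at most $4L^2e^{-\sigma^2/(2L^2)}=L^2/K$. Hence $\|\bar{\mathbf g}_t-\nabla F_\nu(\mathbf x_t)\|\le L/\sqrt K$, which adds $LD\sqrt K$ to (5). So (3) gives the claimed bound for $F_\nu$, for every $\nu>0$.

To return to $F$, run the method with radius $\delta/2$ on a slightly shrunk copy of $\mathcal C$. Let $\iota\in(0,\delta/2]$ be a lower bound on its distance from the boundary. On that copy, $|F_\nu-F|\le L\nu\sqrt d$, and $\nabla F_\nu$ is within $2L\,\mathbb P(\nu\|Z\|>\iota)$ of $\partial_\iota F$. Choosing first the shrinkage and then $\nu$ small makes all resulting errors negligible, uniformly in $f$. □

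### 6.4 A long chain in a small set

We first build a deterministic hard function. It has a track with $N$ sections, and entering section $j$ requires a *key* $q_j$. Finding that key requires passing $M$ *links*. Old keys and links can be discarded, so everything fits in $\ell_1$-balls. Points off the track flow back to its start.

Let $N\ge2$ and let $M\ge2$ be even. Let $\mathcal Q$ be the set of $x=(u,a,q,y)$ with

- $u=(u_{-1},\dots,u_{N+1})\ge0$, $\|u\|_1\le1$, and $a\in[0,3]$;
- $q=(q_j)_{1\le j<N}$ and $\|q\|_1\le1$;
- $y=(y_{j,l})_{1\le j<N,\,1\le l\le M}$, $\|y\|_1\le1$ and $y_{j,l}\ge-1/M$.

The coordinates of $q$ and $y$ are *hidden*. We order them as $y_{1,1},\dots,y_{1,M},q_1,y_{2,1},\dots,q_{N-1}$. The links $y_{j,l}$ with $l\le M/2$ are *hard*. We write $x^{<b}$ for $x$ with the hidden coordinates from $b$ onwards set to zero.

**Lemma 2.** *There are universal constants $\vartheta,\nu>0$, a smooth function $G$, and smooth functions $g_b\ge0$ indexed by the hard links, with the following properties on $\mathcal Q$.*

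*(a) We have $|G|=O(N)$, $\|\nabla G\|=O(N+\sqrt M)$ and $\|\nabla^2G\|=O(N+M)$. Also $\sum_bg_b\le1$, $\sum_b\|\nabla g_b\|^2=O(M^2)$ and $\|\nabla^2g_b\|=O(M^3)$.*

*(b) Let $b$ be hard, and suppose $|x_{b'}|<1/(20M)$ for all $b'\ge b$. In a neighbourhood of $x$,*
$$G(x)=G(x^{<b})-\vartheta g_b(x^{<b})\,x_b,\qquad g_{b'}(x)=g_{b'}(x^{<b})\,\mathbf 1\{b'\le b\}.$$

*(c) If $q_{N-1}\le0.05$, there is $x^*\in\mathcal Q$ with non-negative coordinates such that $\langle\nabla G(x'),x^*-x\rangle\le-\vartheta/5$ whenever $x'\in\mathcal Q$ and $\|x'-x\|\le\nu/(2M)$.*

*Proof.* Fix $\rho=10^{-4}$, $r=10^{-7}$, $\kappa=10^{-13}$ and $\nu=10^{-15}$. Set $q_0=1$.

**Step 1: the track.** Let $B$ be the quadratic B-spline. It equals $\frac34-t^2$ for $|t|\le\frac12$, equals $\frac12(\frac32-|t|)^2$ for $\frac12\le|t|\le\frac32$, and vanishes elsewhere. For $t\in[0,N]$ let $\Gamma_i(t)=B(t-i)$. The vector $\Gamma(t)$ has at most three non-zero entries, and
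$$\sum_i\Gamma_i(t)=1,\qquad\sum_ii\,\Gamma_i(t)=t,\qquad|\Gamma_i''|\le2 .$$
Let $\alpha(t)=\min\{t,1+(t-1)/N\}\in[0,2]$. For each pair $(j,t)$ with $0\le j<N$ and $t\in[j,j+1]$, define
$$\pi_{j,t}=\underbrace{\max_i(\Gamma_i(t)-u_i-r)_+}_{\pi^1}+\underbrace{(\alpha(t)-a)_+}_{\pi^2}+\underbrace{(\tfrac14-q_j)_+}_{\pi^3},\qquad S_{j,t}=-t+\frac{6N}\kappa\pi_{j,t}.$$
The background function is
$$S_*=N\big(1+\max\{a,\tfrac\rho2\ell(u)\}\big),\qquad\ell(u)=\max_{|i|\le1}(\Gamma_i(0)-u_i).$$
Let $S=\min\{S_*,\min_{j,t}S_{j,t}\}$. Let $\tilde S$ be its convolution, in each coordinate, with a fixed smooth density supported on $[-\nu/2,\nu/2]$.

Fix $x\in\mathcal Q$, and let $\mathcal U$ be the $\ell_\infty$-ball of radius $\nu$ around it. On $\mathcal U$ we have $N(1-\nu)\le S_*\le5N$. Call $(j,t)$ *relevant* if $S_{j,t}=S$ at some point of $\mathcal U$. At that point $\pi_{j,t}\le\kappa$, so
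$$\pi^1,\pi^2,\pi^3\le2\kappa\quad\text{at }x. \tag{6}$$
Together with $\|u\|_1\le1$, this gives $\|u-\Gamma(t)\|_1\le12r$.

Two relevant times $t,t'$ therefore satisfy $\|\Gamma(t)-\Gamma(t')\|_1\le24r$. The two supports share an index $i_0$, so
$$|t-t'|=\Big|\sum_i(i-i_0)(\Gamma_i(t)-\Gamma_i(t'))\Big|\le48r\le\rho/2 .$$
If relevant pairs exist, fix a relevant time $t_0$ and a nearest integer $j_0$. Every relevant pair has $j\in\{j_0-1,j_0\}$.

It follows that on $\mathcal U$ the function $S$ depends on at most ten coordinates and is $O(N)$-Lipschitz. So $\tilde S$, $\nabla\tilde S$ and $\nabla^2\tilde S$ are $O(N)$ on $\mathcal Q$. By (6), $\tilde S$ is unchanged when a key with $|q_j|<0.05$ is set to zero.

**Step 2: the links.** Fix smooth non-decreasing functions $\chi,\psi\ge0$ with bounded first and second derivatives such that

- $\chi=0$ on $(-\infty,0.1]$, $\chi=1$ on $[0.2,\infty)$, and $\chi'^2=O(\chi)$ (take the square of a smooth step);
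- $\psi(s)=3+s$ on $[-2,0.35]$, and $\psi$ is constant on $[0.4,\infty)$.

Write $\chi_{j,l}=\chi(My_{j,l})$, $\chi_{j,0}=1$ and $P_j=\frac1M\sum_{l=1}^M\chi_{j,l}$. Define
$$\Psi_j=\frac1M\sum_{l=1}^M\chi_{j,l-1}\,\psi(My_{j,l})+\chi(P_j-\tfrac12)\,\psi(q_j),$$
$$H=\sum_{j=1}^{N-1}\chi(u_j-\tfrac12)\big[\chi(q_{j-1})\Psi_j+\chi(q_j)\psi(q_{j-1})\big],\qquad G=\tilde S-\vartheta H,$$
$$g_{j,l}=\chi(u_j-\tfrac12)\,\chi(q_{j-1})\,p_{j,l},\qquad p_{j,l}=\chi_{j,l-1}\prod_{i=l}^M(1-\chi_{j,i}).$$

Near a point of $\mathcal Q$, at most one gate $\chi(u_j-\frac12)$ is non-zero. So $H=O(1)$ and, locally, it has at most $M+3$ non-zero partial derivatives, each $O(1)$. Its Hessian in $y$ is a tridiagonal matrix with entries $O(M)$ plus a rank-one matrix of norm $O(M)$. The remaining three rows have entries $O(1)$. This proves the bounds on $G$.

The vector $(p_{j,l})_{1\le l\le M+1}$ is the law of one plus the index of the last success in independent trials with success probabilities $\chi_{j,0},\dots,\chi_{j,M}$. Hence $\sum_bg_b\le1$. Its derivative in $\chi_{j,i}$ has $\ell_1$ norm at most $2\prod_{i'>i}(1-\chi_{j,i'})$. Therefore
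$$\sum_l\|\nabla p_{j,l}\|^2=O(M^2)\sum_i\chi_{j,i}\prod_{i'>i}(1-\chi_{j,i'})=O(M^2).$$
Each $g_b$ depends on $O(M)$ coordinates and has second derivatives $O(M^2)$. This proves (a).

For (b), let $b=(j,l)$. All factors $\chi$ of coordinates from $b$ onwards vanish nearby, and $P_j\le\frac12$. So the only remaining dependence on these coordinates is through $\frac1M\chi_{j,l-1}(3+My_{j,l})$. This proves (b).

**Step 3: descent at a closed junction.** We turn to (c). By (6), every relevant pair has $j\le N-2$, so $t\le N-1$. Let $q^*$ equal $\frac12$ at those of $j_0-1,j_0$ that are positive, and zero elsewhere. If there is no relevant pair, let $q^*=0$.

Say that $x$ is at a *closed junction* if relevant pairs exist, $j_0\ge1$, $|t_0-j_0|\le0.1$ and $\min(q_{j_0-1},q_{j_0})<0.3$. Suppose this holds, and write $j=j_0$. Then $u_j\ge0.73$, so gate $j$ equals one nearby. By (6), $\max(q_{j-1},q_j)\ge0.24$.

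Take $x^*=(u,a,q^*,y^*)$. Here $y^*$ equals $1/(2M)$ on each link of section $j$ and zero elsewhere, with an extra $\frac12$ on the first link with $My_{j,l}<0.3$, if there is one.

Nearby, $\tilde S$ and $-H$ depend on hidden coordinates only through $q_{j-1}$, $q_j$ and the $My_{j,l}$. They are non-increasing in each of these, and constant in any that exceeds $0.4$. So no coordinate contributes positively to $\langle\nabla G(x'),x^*-x\rangle$. One coordinate has $\partial H\ge1$ and increases by at least $0.2$, as follows.

- If $q_{j-1}<0.3$ and $q_j\ge0.24$, take $q_{j-1}$.
- Otherwise $q_{j-1}\ge0.24$ and $q_j<0.3$. Take the first link with $My_{j,l}<0.3$. If there is none, then $P_j=1$ and we take $q_j$.

This proves (c) at a closed junction.

**Step 4: descent elsewhere.** We choose $x^*=(\Gamma(t^*),a^*,q^*,0)$ so that
$$\langle\nabla S(x'),x^*-x\rangle\le-\kappa/40\quad\text{for almost every }x'\in\mathcal U. \tag{7}$$
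This passes to $\tilde S$ within distance $\nu/2$ of $x$. Since $\|\nabla H\|_\infty=O(1)$ and $\|x^*-x\|_1\le9$, it gives (c) for a small enough universal $\vartheta$.

Let $x'$ be an interior point of $\mathcal U$ where $S$ is differentiable. If $S(x')=S_{j,t}(x')$, move $x'$ with velocity $x^*-x$ and move $t$ with velocity $\dot t=t^*-t$. If $t$ immediately leaves $[j,j+1]$, then $t=j_0\ge1$. The junction is not closed, so both adjacent keys have $\pi^3=0$ and we may switch $j$. We obtain an upper bound on $S$ that is tight at $x'$. In terms of right derivatives,
$$\langle\nabla S(x'),x^*-x\rangle\le-\dot t+\frac{6N}\kappa(\dot\pi^1+\dot\pi^2+\dot\pi^3). \tag{8}$$

Our choices will satisfy $|\dot t|\le3\rho/2$. Any term $\Gamma_i(t)-u_i'-r$ that is non-negative then has derivative
$$\dot t\,\Gamma_i'(t)-\Gamma_i(t^*)+u_i\le\dot t^2+\nu-r\le-r/2 .$$
Any non-negative term $\frac14-q_j'$ has derivative at most $-0.2$. So $\dot\pi^1,\dot\pi^3\le0$, and their sum is at most $-r/2$ if $\pi^1+\pi^3>0$.

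*Forward case: $S<S_*$ throughout $\mathcal U$.* Take $t^*=t_0+\rho$ and $a^*=3$, so that $\dot t\in[\rho/2,3\rho/2]$. If $\alpha(t)\ge a'$, then $\alpha(t)-a'$ has derivative at most $\dot t-(3-a)<0$. Thus $\dot\pi^2\le0$, and (8) is at most $-\rho/2$.

*Backward case: $S=S_*$ somewhere in $\mathcal U$.* At that point every pair has $\pi_{j,t}\ge\kappa(1-\nu)/6$. Hence $\pi_{j,t}\ge\kappa/10$ throughout $\mathcal U$. For the pair $(0,0)$ this gives $\ell>r$ on $\mathcal U$.

Take $a^*=(a-\frac{\kappa}{40N})_+$ and $t^*=(t_0-\rho)_+$, with $t^*=0$ if there is no relevant pair. Then $\dot t\le-\min(t,\rho/2)$ and $\dot\pi^2\le\kappa/(40N)$. There are three possibilities.

- $S(x')=S_{j,t}(x')$ and $\pi^1+\pi^3>0$. Then (8) is at most $\frac{3\rho}2-\frac{6N}\kappa\cdot\frac r4\le-1$.
- $S(x')=S_{j,t}(x')$ and $\pi^1=\pi^3=0$. Then $\alpha(t)-a'\ge\kappa/10$, so $t\ge\kappa/20$ and $|\dot t|\ge\kappa/20$. Since $\alpha$ has slope at least $1/N$, we get $\dot\pi^2\le-|\dot t|/(2N)$. So (8) is at most $|\dot t|(1-3/\kappa)\le-0.1$.
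- $S(x')=S_*(x')$. We check each piece of the maximum that is active at $x'$. If the piece $a$ is active, then $a'\ge\rho r/2$, so $a\ge\kappa$ and $Na$ has derivative $-\kappa/40$. If the piece $\frac\rho2\ell$ is active, then $a'\le\rho/2$, and (6) forces $t^*=0$. Then $\ell$ has derivative at most $\nu-r$, so $N\frac\rho2\ell$ has derivative at most $-\rho r/4\le-\kappa/40$.

This proves (7) and the lemma. □

### 6.5 Hiding one direction

Let $k$ be large, let $6k\le p\le e^{k/4}$, and put $\tau=\sqrt{k/p}$. Call $\mathbf e\in\mathbb R^p$ *aligned* with a unit vector $\mathbf v$ if $|\langle \mathbf v,\mathbf e\rangle|>\tau\|\mathbf e\|$. There is a spanning set $\mathcal V$ of $\lceil e^k\rceil$ unit vectors, with pairwise inner products at least $-3\tau$, such that
$$\text{every }\mathbf e\text{ is aligned with at most a fraction }e^{-k/3}\text{ of }\mathcal V. \tag{9}$$
Indeed, draw the vectors uniformly from the sphere. Each pair fails with probability at most $e^{-9k/2}$. For fixed $\mathbf e$, the aligned vectors form two caps of total measure at most $2e^{-k/2}$. By the VC law of large numbers for half-spaces [Vershynin, 2018, Thm. 8.3.23], the expected largest deviation of the empirical measure of a cap is $O(\sqrt{p/|\mathcal V|})=O(e^{-3k/8})$.

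**Lemma 3.** *Let $A\ge A_0=100$. Let $\mathbf v$ be uniform on $\mathcal V$, and let $\zeta^0,\zeta^1,\dots$ be independent $N(0,I_p)$ vectors. An algorithm adaptively chooses $n\le kA^2/A_0^2$ pairs $(i_t,\boldsymbol\phi_t)$ with $i_t\ge1$, and observes*
$$\langle\sqrt p\,\mathbf v+A_0\zeta^0+A\zeta^{i_t},\boldsymbol\phi_t\rangle .$$
*The probability that some $\boldsymbol\phi_t$ is aligned with $\mathbf v$ is at most $4ne^{-k/5}$.*

*Proof.* We may assume that the algorithm is deterministic and that $i_t\le n$. Put $\lambda=\sqrt p/A_0$. Each observation is the inner product of $(\lambda \mathbf v+\zeta^0,\zeta^1,\dots,\zeta^n)$ with the vector that has $A_0\boldsymbol\phi_t$ in block $0$ and $A\boldsymbol\phi_t$ in block $i_t$. Apply Gram–Schmidt to these vectors, and let $\mathbf e_t$ be block $0$ of the $t$-th output.

We claim that $\|\mathbf e_t\|\le A_0/A$. Without changing the output, we may replace $\boldsymbol\phi_t$ by its component $\boldsymbol\phi'$ orthogonal to the earlier measurements with the same index. The part $A\boldsymbol\phi'$ in block $i_t$ is then orthogonal to all earlier vectors. So the residual has norm at least $A\|\boldsymbol\phi'\|$, while its block $0$ has norm at most $A_0\|\boldsymbol\phi'\|$. This proves the claim. Together with orthonormality it gives
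$$\Sigma_t=\sum_{s\le t}\mathbf e_s\mathbf e_s^\top\preceq I,\qquad\operatorname{tr}\Sigma_t\le k .$$

Given $\mathbf v$ and the past, the orthonormalised observation $o_t$ is $N(\beta_t,1)$ with $\beta_t=\lambda\langle \mathbf v,\mathbf e_t\rangle$. If the residual is zero, we set $\mathbf e_t=0$ and use an independent standard normal. Let
$$\mathbf r_t=\sum_{s\le t}o_s\mathbf e_s,\qquad Y_t=\sum_{s\le t}(o_s-\beta_s)\mathbf e_s,\qquad V_t^2=\sum_{s\le t}\beta_s^2 .$$
Since $\Sigma_t\preceq I$, we have $\|\mathbf r_t\|\le\|Y_t\|+V_t$.

Averaging the martingale $\exp(\langle Z,Y_t\rangle-\frac12Z^\top\Sigma_tZ)$ over $Z\sim N(0,I_p)$ gives the martingale
$$\det(I+\Sigma_t)^{-1/2}\exp\big(\tfrac12Y_t^\top(I+\Sigma_t)^{-1}Y_t\big)\ \ge\ \exp\big(\|Y_t\|^2/4-k/2\big).$$
By the maximal inequality, $\max_t\|Y_t\|^2\le6k$ except with probability $e^{-k}$.

Let $T$ be the first $t$ for which one of $\boldsymbol\phi_t,\mathbf e_t,\mathbf r_{t-1}$ is aligned with $\mathbf v$. The event $\{T=t\}$ is determined by $\mathbf v,o_1,\dots,o_{t-1}$. Let $\mathbb P_0$ be the law under which the $o_t$ are i.i.d. standard normal and independent of $\mathbf v$. By (9), $\mathbb P_0(T\le n)\le3ne^{-k/3}$.

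Suppose $T=s+1\ge2$ and $\max_{t\le s}\|Y_t\|^2\le6k$. Neither $\mathbf r_{s-1}$ nor $\mathbf e_s$ is aligned, so
$$\langle \mathbf v,\mathbf r_s\rangle\le\tau\big(\|\mathbf r_{s-1}\|+\|\mathbf r_s-\mathbf r_{s-1}\|\big)\le3\tau\big(\sqrt{6k}+V_s\big).$$
The log-likelihood ratio of the first $s$ observations is therefore
$$\lambda\langle \mathbf v,\mathbf r_s\rangle-\frac{V_s^2}2\le\frac{3\sqrt6\,k}{A_0}+\frac{9k}{2A_0^2}\le\frac k8 .$$
It is zero if $T=1$. Changing measure gives $\mathbb P(T\le n)\le e^{-k}+3ne^{k/8-k/3}\le4ne^{-k/5}$. □

### 6.6 Proof of Theorem 5

Fix $N,M$ as in Lemma 2, and $A\ge A_0$. Let $p=\lceil C_0A^2M^6k\rceil$ and $k\ge C_1\log(NMA)$, where first $C_0$ and then $C_1$ are large universal constants. Section 6.5 then applies.

**The set.** Replace each hidden coordinate $b$ by a block $\mathbf x_b\in\mathbb R^p$. Let $\mathcal W_q$ be the convex hull of $0$ and all vectors that have one key block in $\mathcal V$ and the other key blocks zero. Define $\mathcal W_y$ likewise for the links. Let $\mathcal C_0$ be the product of the domains of $u$ and $a$ with $\mathcal W_q$ and $\mathcal W_y$. Its diameter lies in $[3,5]$. It has $e^{O(k)}$ vertices, so its Gaussian width is $O(\sqrt k)$.

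**The losses.** Draw $\mathbf v_b\in\mathcal V$ independently and uniformly. Let $\mathsf T$ replace each block $\mathbf x_b$ by $\langle \mathbf v_b,\mathbf x_b\rangle$. This map has orthonormal rows, and it sends $\mathcal C_0$ into $\mathcal Q$ because $3\tau\le1/M$.

Call a family $\zeta=(\zeta_b)$ *tame* if $\|\zeta_b\|\le2\sqrt p$ and $|\langle\zeta_b,\mathbf v\rangle|\le3\sqrt k$ for all $b$ and all $\mathbf v\in\mathcal V$. This event is symmetric. For a standard Gaussian family it fails with probability at most $e^{-k}$. Let $\zeta^0$ and $\zeta$ be independent Gaussian families conditioned to be tame, and define
$$f(\mathbf x,\zeta)=G(\mathsf T\mathbf x)-\vartheta\sum_{b\text{ hard}}g_b(\mathsf T\mathbf x)\langle\xi_b,\mathbf x_b\rangle,\qquad\xi_b=\frac{A_0\zeta_b^0+A\zeta_b}{\sqrt p}.$$
In the *noiseless instance*, $\zeta$ is drawn once and is part of the objective. In the *stochastic instance*, $\zeta$ is the data point, and the risk is $f(\cdot,0)$.

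**Regularity.** Tameness gives $\|\xi_b\|\le4A$. On $\mathcal C_0$ it also gives
$$\sum_b|\langle\xi_b,\mathbf x_b\rangle|\le6A\tau\le\frac6{\sqrt{C_0}\,M^3}. \tag{10}$$
The $\xi_b$ lie in orthogonal blocks, so $\|\sum_b\xi_b\nabla g_b^\top\|=O(AM)$ by Lemma 2(a). Therefore, on $\mathcal C_0$,
$$|f|=O(N),\qquad\|\nabla f\|=O(N+\sqrt M+A),\qquad\|\nabla^2f\|=O(N+AM). \tag{11}$$
The risk of the stochastic instance satisfies (11) with $A_0$ in place of $A$.

**No early stationary points.** Suppose the last key of $\mathsf T\mathbf x$ is at most $0.05$. Take $x^*$ from Lemma 2(c), and let $\mathbf x^*=\mathsf T^\top x^*\in\mathcal C_0$. By (10) and Lemma 2(a), the second term of $f$ has derivative $O(\vartheta/\sqrt{C_0})$ along $\mathbf x^*-\mathbf x$ at every point of $\mathcal C_0$. So in both instances
$$\mathrm{Gap}_{\nu/(2M)}(\mathbf x)\ge\vartheta/10 . \tag{12}$$

**Every hard link is expensive.** List the hard links as $b_1<\dots<b_J$, where $J=(N-1)M/2$, and let $n_0=\lfloor kA^2/(2A_0^2)\rfloor$. Consider an algorithm with fewer than $Jn_0$ queries. Count its output as one more query, and split the queries into consecutive phases of length $n_0$. Dropping the conditioning on tameness changes probabilities by at most $(Jn_0+1)e^{-k}$.

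Run the algorithm against a modified oracle. In phase $i$, with $b=b_i$ and $x=(\mathsf T\mathbf x)^{<b}$, it answers according to
$$G(x)-\vartheta\sum_{b'<b,\ b'\text{ hard}}g_{b'}(x)\langle\xi_{b'},\mathbf x_{b'}\rangle-\vartheta g_b(x)\langle \mathbf v_b+\xi_b,\mathbf x_b\rangle .$$
Call the run *bad* if, in some phase $i$, a query has $\mathbf x_b$ aligned with $\mathbf v_b$ for some hidden $b\ge b_i$.

For $b>b_i$, the first $i$ phases are independent of $\mathbf v_b$, so (9) applies. For $b=b_i$, condition on the randomness of all other blocks. Earlier phases do not involve block $b$. Each answer in phase $i$ is determined by the two numbers $\langle \mathbf v_b+\xi_b,\mathbf x_b\rangle$ and $\langle \mathbf v_b+\xi_b,\boldsymbol\phi_b\rangle$. So Lemma 3 applies with $n=2n_0$, taking all $i_t=1$ in the noiseless instance.

Including the conditioning error, the total failure probability is $O(NM\cdot Jn_0e^{-k/5})\le1/4$, by the choice of $C_1$.

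If the run is not bad, then Lemma 2(b) and $\tau<1/(20M)$ show by induction that it coincides with the true run. Its output then satisfies (12). Averaging over the instance, some fixed instance has expected gap at least $3\vartheta/40$. So any smaller guarantee requires at least
$$Jn_0=\Omega(NMA^2k)$$
queries.

**Scaling.** Dilate $\mathcal C_0$ to diameter $D$ and multiply the losses by $20\epsilon/\vartheta$. The expected gap above becomes at least $1.5\epsilon$. For a small universal $c'$, take
$$N=\lfloor c'\Delta/\epsilon\rfloor,\qquad A=c'LD/\epsilon,\qquad k=\lfloor c'\omega^2/D^2\rfloor .$$
In parts 1, 2 and 3 respectively, take
$$M=2\lfloor c'D/\delta\rfloor,\qquad M=2\lfloor c'\mu D^2/\epsilon\rfloor,\qquad M=2\lceil\mu D/L\rceil .$$
Use the stochastic instance in part 2 and the noiseless one otherwise.

Choose $c$ small compared with $c'$. Then $N,M\ge2$ and $A\ge A_0$. In all parts, $N\le A$ and $\sqrt M=O(\sqrt{c'}LD/\epsilon)$. Hence $k\ge C_1\log(NMA)$, the dimension is polynomial, and the width is at most $\omega$. By (11), the range of the risk is at most $\Delta$ and the losses are $L$-Lipschitz.

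In part 1, the dilated radius in (12) is at least $D\nu/(10M)\ge\delta$. In part 2, the risk has smoothness $O(\epsilon(N+M)/D^2)\le\mu$. In part 3, the objective has smoothness $O(\epsilon(N+AM)/D^2)\le\mu$. Substituting into $NMA^2k$ gives the three bounds. □

## 7 Conclusions

Gaussian width governs the worst-case cost of linear gradient compression beyond convexity and beyond smoothness. Sketches of dimension $\omega^2/D^2$ preserve the stochastic rates, and no adaptive choice of measurements improves on this in general. Full-batch gradients behave differently: their sketch dimension must grow like $1/\epsilon$ to keep the uncompressed rate.

Three questions remain open: the complexity on an individual constraint set, the complexity in dimensions smaller than our construction requires, and the optimality of the private rate in Theorem 4.
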